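\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\good}{\mathcal{A}_{\theta}}
\newcommand{\Ds}{\Delta_{\star}}
\newcommand{\Ferr}{F^{\mathrm{err}}}
\newcommand{\Ffc}{F^{\mathrm{FC}}}
\newcommand{\Ffree}{F^{\mathrm{free}}}

\title{The Exact Price of Discarding Bad Arms\\ in Good Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In good arm identification (GAI), a learner must return an arm whose mean exceeds a threshold, or report that there is none.
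Jourdan, Delahaye-Duriez and R\'eda showed that a bad arm at distance $\varepsilon$ from the threshold needs of order $(\Delta+\varepsilon)^{-2}$ samples, where $\Delta$ is the gap of the good arm.
We determine how far this lower bound can be raised.
No $\delta$-correct algorithm attains it on all instances, and for anytime sampling rules the best possible excess factor grows as $4\log r$, where $r$ is the ratio of the two gaps.
This is one point of an exact trade-off.
If a factor $\mathcal O(g(r))$ is tolerated on bad arms that are $r$ times closer to the threshold than the good arm, the optimal factor on those that are $r$ times farther is $(2+o(1))\log(r^2\log r/g(r))$.
The same curve limits the anytime probability of error and the asymptotic sample complexity, and one index rule attains it for all three criteria.
The excess is bounded in $r$ for unverifiable identification, and has order $r\sqrt{\log r}$ when the variance proxy is unknown.
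Finally, we find the sharp asymptotic constant of their algorithm APGAI: on Gaussian instances with small gaps, it commits to a uniformly random good arm.
\end{abstract}

\section{Introduction}\label{sec:intro}

A stochastic bandit models an experiment in which options, called \textit{arms}, are tested one at a time with noisy outcomes.
In good arm identification (GAI), the learner looks for one arm whose mean lies above a known threshold \citep{kaufmann2018,kano2019,degenne2019}.
In the \textit{fixed-confidence} setting, it stops once it can certify its answer at risk $\delta$.
In the \textit{anytime} setting, an answer may be requested at every round.
\citet{jourdan2026} introduced APGAI, a greedy sampling rule with guarantees in both settings.

The same authors studied the number of samples allocated to \textit{bad} arms.
In a medical study, this is the number of subjects who receive an inadequate treatment.
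Unlike the total number of samples, it can stay bounded as $\delta\to0$, so asymptotic lower bounds say nothing about it.
Suppose that one arm is $\Delta$ above the threshold and the $K-1$ others are $\varepsilon$ below it.
\citet[Theorem 5, Corollaries 6 and 9]{jourdan2026} proved that, for some position of the good arm, the bad arms receive at least
\begin{equation}\label{eq:known}
\frac{K-1}{64(\Delta+\varepsilon)^2}
\end{equation}
samples in expectation.
Their bound is the same whether or not the answer has to be certified, and they ask for an argument that tells these two requirements apart.

We show that Eq.~\eqref{eq:known} misses an unbounded factor, and we compute that factor.
Certifying an arm with a small gap $\Delta$ takes about $\Delta^{-2}$ samples.
All of them are wasted if this arm is in fact slightly bad and a much better arm was discarded too early.
An algorithm must therefore choose between oversampling the arms that look clearly bad and getting stuck on the arms that are near the threshold.

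\subsection{Problem Statement}

There are $K\ge2$ arms, and we translate the rewards so that the threshold is $\theta=0$.
The $n$-th pull of arm $a$ returns $X_{a,n}\sim\nu_a$, and all these variables are independent.
Arm $a$ has mean $\mu_a\neq0$ and gap $\Delta_a:=|\mu_a|$.
The set of good arms is $\good:=\{a\mid\mu_a>0\}$, and the other arms are bad.
When $\good\ne\emptyset$, we fix an arm $a^\star$ with the largest mean and write $\Ds:=\mu_{a^\star}$.
Let $\cS$ be the class of $1$-sub-Gaussian instances with gaps in $(0,1]$, and let $\cG\subset\cS$ be the subclass of Gaussian instances with unit variance.
Outside Section~\ref{sec:free}, our upper bounds hold on $\cS$ and our lower bounds use only $\cG$.
Let
\[
H_1(\mu):=\sum_{a}\Delta_a^{-2},\qquad H_\theta(\mu):=\sum_{a\in\good}\Delta_a^{-2},\qquad G(\mu):=\sum_{b\notin\good}(\Ds+\Delta_b)^{-2}.
\]

\textit{Identification algorithm.}
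An algorithm consists of a sampling rule, a recommendation $\hat a_t\in[K]\cup\{\emptyset\}$ and a stopping time $\tau\le+\infty$, all of which may use an independent random seed.
Let $N_a(t)$ be the number of pulls of arm $a$ in the first $t$ rounds.
A recommendation is correct if it is a good arm, or if it is $\emptyset$ and $\good=\emptyset$.
The algorithm is \textit{$\delta$-correct} if $\bP_\nu(\tau<+\infty,\ \hat a_\tau\text{ is wrong})\le\delta$ on every instance.
An \textit{anytime} algorithm has $\tau=+\infty$, so it is $0$-correct.
Its count $N_b(\infty)$ bounds the pulls of arm $b$ under any stopping rule that is added later.

\textit{Overhead.}
We measure the distance to Eq.~\eqref{eq:known} arm by arm.
For $r>0$, the \textit{overhead} of an algorithm is
\begin{equation}\label{eq:overhead}
F(r):=\sup\left\{(\Ds+\Delta_b)^2\,\bE_\nu[N_b(\tau)]\ \middle|\ \nu\in\cG,\ |\good|=1,\ b\notin\good,\ \Delta_b=r\Ds\right\}.
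\end{equation}
For large $r$, $F(r)$ concerns \textit{far} arms and $F(1/r)$ concerns \textit{near} arms.
Eq.~\eqref{eq:known} gives $F(r)\ge1/64$.

We call $g:[1,\infty)\to[1,\infty)$ \textit{admissible} if $g(1)=1$, $g(r)=o(r^2)$ and $\log g(r)$ is a convex function of $\log r$.
For such a function and $r>1$, let
\begin{equation}\label{eq:frontier}
f_g(r):=2\log\frac{r^2\log r}{g(r)}.
\end{equation}

\subsection{Contributions}

First, we prove that $f_g$ is the optimal overhead on far arms when the overhead on near arms is $\mathcal O(g)$.
The lower bound holds for every $\delta$-correct algorithm, up to a factor $1-2\delta$ (Theorem~\ref{thm:frontier}).
It is attained by CPGAI, an anytime index rule (Section~\ref{sec:algo} and Theorem~\ref{thm:upper}).
In particular, the minimax overhead of anytime rules is $4\log r$ (Corollary~\ref{cor:minimax}).
We also give a non-asymptotic lower bound that keeps the linear dependence on $K$ (Theorem~\ref{thm:finite}).
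It fails for unverifiable identification (Proposition~\ref{prop:unverifiable}), which answers the question recalled above.

Second, we show that the same curve $f_g$ is the price of a small anytime error, and of a small asymptotic sample complexity (Theorems~\ref{thm:upper2} and~\ref{thm:lower2}).

Third, we show that the asymptotic constant $2H_\theta(\mu)$ proved for APGAI can be replaced by $2H_\theta(\mu)/|\good|$ on Gaussian instances, and that this is sharp (Theorem~\ref{thm:apgai}).

Finally, the minimax overhead has order $r\sqrt{\log r}$ for rules that, like APGAI, are not given the variance proxy (Theorem~\ref{thm:free}).
Table~\ref{tab:summary} summarizes the bounds on the overhead.

\begin{table}[t]
\centering
\begin{tabular}{l l c c}
\toprule
Algorithms & & Lower bound & Upper bound\\
\midrule
$\delta$-correct & \citep{jourdan2026} & $1/64$ & $-$\\
$\delta$-correct & [Cor~\ref{cor:minimax}] & $4(1-2\delta)\log r$ & $4\log r$\\
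Anytime & [Cor~\ref{cor:minimax}] & $4\log r$ & $4\log r$\\
Anytime, unknown variance proxy & [Thm~\ref{thm:free}] & $\Omega(r\sqrt{\log r})$ & $\mathcal O(r\sqrt{\log r})$\\
APGAI & [Thm~\ref{thm:apgai}] & $+\infty$ & $-$\\
\bottomrule
\end{tabular}
\caption{Leading-order growth, in the limit superior as $r\to+\infty$, of the larger of the overheads on far and near arms. The lower bound in the fourth row concerns rules whose overhead at $r=1$ is finite.}
\label{tab:summary}
\end{table}

\subsection{Related Works}

Lower bounds that do not depend on $\delta$ were developed by \citet{simchowitz2017}, and by \citet{katz2020} for finding good arms.
Besides \citet{jourdan2026}, the closest works on GAI are those of \citet{li2025,li2026}.
They determine the total sample complexity up to factors logarithmic in $K$ and in the gaps.
The proof of \citet{li2026} also bounds the pulls of each arm from below.
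With a unique good arm, that bound has order $(\Ds+\Delta_b)^{-2}$, hence it gives a constant overhead.

Bounding $\bE_\nu[N_b(\infty)]$ when a reference value is known goes back to \citet{lai1984}, and is now often called satisficing.
\citet{tamatsukuri2019} analyze the rule that we use in Section~\ref{sec:free}.
\citet{michel2023} obtain $\mathcal O(\Delta_b^{-2}+\Ds^{-2})$ pulls, which is an overhead $\mathcal O(r^2)$ on both sides.
\citet{feng2024} give nearly matching bounds on the regret in terms of $\Ds$.
The logarithm of a ratio of gaps appears in the upper bound of \citet[Theorem 2]{bubeck2013}, whose algorithm is given the best mean and a lower bound on the gaps.
To our knowledge, the trade-off in Eq.~\eqref{eq:frontier} has not been obtained before, even up to constant factors.

Several of our tools are borrowed.
Theorem~\ref{thm:finite} adapts the finite-horizon change of measure of \citet[Theorem 6]{bubeck2013}, with the certification time in the role of the horizon.
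The iterated logarithm in Theorem~\ref{thm:frontier} comes from summing over nearly disjoint ranges of sample sizes, as in \citet{farrell1964} and \citet{chen2015}.
That line of work led to the gap-entropy conjecture on the total sample complexity of best arm identification, recently proved by \citet{aronow2026} and \citet{yao2026}.
Here, every tail of the sum is compared with the overhead on another instance, which gives the whole curve.
For regret minimization, \citet{fan2024} showed that little exploration implies a heavy-tailed risk of missing the best arm.

Adding $\log N_a(t)$ to an index is the idea behind IMED \citep{honda2015} and LSA \citep{tao2019}.
Greedy rules have been analyzed through the running extrema of their indices by \citet{lifan2023} and \citet{zhou2026}.
Hiding a rare large reward to defeat adaptation to the scale is a device used by \citet{hadiji2023}.

\section{Count-penalized Sampling Rule}\label{sec:algo}

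The CPGAI (\textbf{C}ount-\textbf{P}enalized \textbf{GAI}) rule takes an admissible function $g$ as input.
It uses no budget, no risk and no knowledge of the gaps.

\textit{Notation.}
Let $\hat\mu_a(t)$ be the empirical mean of arm $a$.
Following \citet{jourdan2026}, let $W_a^{\pm}(t):=\sqrt{N_a(t)}\,(\pm\hat\mu_a(t))_+$.
For $v\ge0$, let
\begin{equation}\label{eq:h}
\varphi(v):=v-\log g(e^{v/2}),\qquad \psi(v):=\varphi(v)+\log(1+v),\qquad h(v):=\psi(v)+4\log(1+\psi(v)).
\end{equation}
The function $\varphi$ is concave, vanishes at $0$, is at most $v$ and tends to $+\infty$.
Hence it is non-decreasing and $1$-Lipschitz, and $g$ is non-decreasing.
It follows that $h$ is a concave, $10$-Lipschitz, increasing bijection of $[0,\infty)$ with $h\le5\psi$.
Moreover, $2h(2\log r)\sim f_g(r)$ as $r\to+\infty$.

\textit{Sampling rule.}
CPGAI pulls each arm once.
At each later round $t+1$, it pulls an arm that minimizes
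\begin{equation}\label{eq:index}
I_a(t):=\log N_a(t)+h^{-1}\!\left(W_a^-(t)^2/2\right)-W_a^+(t)^2/4.
\end{equation}

\textit{Recommendation rule.}
At time $t$, CPGAI selects a most pulled arm.
It recommends this arm if its empirical mean is positive, and $\emptyset$ otherwise.

\textit{Differences to APGAI.}
APGAI pulls an arm that maximizes $\sqrt{N_a(t)}\,\hat\mu_a(t)$.
This is what Eq.~\eqref{eq:index} becomes when the term $\log N_a(t)$ is deleted.
With this term, an arm that gathers samples without gathering evidence loses its priority.
The function $h$ sets how soon the discarded arms are tried again.

\section{Guarantees on the Samples Allocated to Bad Arms}\label{sec:bad}

Theorem~\ref{thm:upper} bounds the number of pulls of each bad arm over an infinite horizon.
It is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds.
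Let $g$ be admissible, $\nu\in\cS$ with $\good\neq\emptyset$, $b\notin\good$ and $r\ge1$.
Then CPGAI satisfies
\[
(\Ds+\Delta_b)^2\,\bE_\nu[N_b(\infty)]\le
\begin{cases}
C\,g(r)&\text{if }\Delta_b=\Ds/r,\\
2h(2\log r)+C\big(1+\sqrt{h(2\log r)}\big)&\text{if }\Delta_b=r\Ds.
\end{cases}
\]
In particular, $F(1/r)=\mathcal O(g(r))$ and $\limsup_{r\to+\infty}F(r)/f_g(r)\le1$.
\end{theorem}

These bounds depend on the gaps only through their ratio, and they do not depend on $K$.
Table~\ref{tab:frontier} lists three choices of $g$.

\begin{table}[t]
\centering
\begin{tabular}{l l}
\toprule
Near arms: order of $g(r)$ & Far arms: leading term of $f_g(r)$\\
\midrule
$1$ & $4\log r$\\
$r^{\alpha}$, with $0<\alpha<2$ & $(4-2\alpha)\log r$\\
$r^2/(\log r)^{\gamma}$, with $\gamma>0$ & $2(1+\gamma)\log\log r$\\
\bottomrule
\end{tabular}
\caption{Optimal pairs of overheads. The last row corresponds to $\varphi(v)=\gamma\log(1+v/\gamma)$.}
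\label{tab:frontier}
\end{table}

\subsection{Lower Bounds with Dependence on the Ratio of Gaps}

We begin with a non-asymptotic bound on the total number of samples allocated to bad arms.
It involves $K$ instances that have the same gaps.
The first one is the instance of Eq.~\eqref{eq:known}, for which $G(\mu)=(K-1)/(\Delta+\varepsilon)^2$.

\begin{theorem}\label{thm:finite}
Let $0<\Delta\le\varepsilon\le1$.
For $a\in[K]$, let $\nu^{(a)}\in\cG$ have gaps $(\Delta,\varepsilon,\dots,\varepsilon)$ and unique good arm $a$, and let $\mu^{(a)}$ be its mean vector.
For $\delta\in[0,1/4]$ and any $\delta$-correct algorithm, there is $a\in[K]$ such that
\[
\sum_{b\ne a}\bE_{\nu^{(a)}}[N_b(\tau)]\ \ge\ \frac17\left(\log\frac{\varepsilon^2}{K\Delta^2}-5\right)G(\mu^{(a)}).
\]
\end{theorem}

A logarithmic factor is therefore needed even when all the gaps are known.
Our main lower bound gives the exact constant along the whole trade-off.
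Both theorems are proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:frontier}
Let $g$ be admissible and $\delta\in[0,1/2)$.
Any $\delta$-correct algorithm with $F(1/r)=\mathcal O(g(r))$ as $r\to+\infty$ satisfies
\[
\limsup_{r\to+\infty}\frac{F(r)}{f_g(r)}\ge1-2\delta.
\]
\end{theorem}

The algorithm may be randomized, and its sampling rule may depend on $\delta$.
For anytime algorithms, Theorems~\ref{thm:upper} and~\ref{thm:frontier} match for every admissible $g$.

\begin{corollary}\label{cor:minimax}
For $\delta\in[0,1/2)$, the infimum of $\limsup_{r\to+\infty}\max\{F(r),F(1/r)\}/\log r$ over $\delta$-correct algorithms lies in $[4(1-2\delta),4]$.
Over anytime algorithms, it equals $4$.
\end{corollary}
\begin{proof}
If the limit superior is finite, Theorem~\ref{thm:frontier} applies with $g(r)=r^\alpha$ for all $\alpha\in(0,2)$.
Letting $\alpha\to0$ gives the lower bound.
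Theorem~\ref{thm:upper} with $g\equiv1$ gives the upper bound, which remains valid when the stopping rule of Section~\ref{sec:anytime} is added.
\end{proof}

\subsection{Benchmark: Unverifiable Identification}

An algorithm has \textit{unverifiable sample complexity} at most $U$ on $\nu$ if $\bP_\nu(\exists t\ge U,\ \hat a_t\text{ is wrong})\le\delta$ \citep{katz2020}.
Eq.~\eqref{eq:known} also bounds the samples allocated to bad arms before that time.
Theorem~\ref{thm:finite} has no such extension.

\begin{proposition}\label{prop:unverifiable}
Let $\delta\in(0,1)$.
There is an algorithm whose unverifiable sample complexity is finite on every $\nu\in\cS$, and is at most $4K\log(2eK/\delta)\,G(\mu)$ when $|\good|=1$.
\end{proposition}
\begin{proof}
Sample the arms in turn and update the recommendation after each full pass.
After $n$ passes, recommend $\emptyset$ if $\min_aW_a^-\ge\sqrt{2\log(4n^2/\delta)}$, and the empirical best arm otherwise.
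When $\good=\emptyset$, the answer is almost surely correct from some time on.
When $|\good|=1$, the probability of ever recommending $\emptyset$ is at most $\sum_n\delta/(4n^2)\le\delta/2$.
Let $\gamma:=\min_{b\notin\good}(\Ds+\Delta_b)$ and $n_0:=\lceil4\gamma^{-2}\log(2K/\delta)\rceil$.
Apply Eq.~\eqref{eq:ville} below to the variables $(X_{a^\star,n}-X_{b,n})/\sqrt2$.
A bad arm is recommended after some pass $n\ge n_0$ with probability at most $Ke^{-n_0\gamma^2/4}\le\delta/2$.
Hence $U=Kn_0$ is valid, and we conclude with $1/4\le\gamma^{-2}\le G(\mu)$.
\end{proof}

For fixed $K$ and $\delta\le1/4$, certifying the answer thus costs an unbounded factor in samples of \textit{bad} arms.

\section{Anytime and Fixed Confidence Guarantees}\label{sec:anytime}

We turn to the two usual criteria for an anytime sampling rule: its probability of error at a given time, and its expected sample complexity once a stopping rule is added.

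\textit{Stopping rule.}
The GLR rule stops at the first time $\tau_\delta\ge K$ at which $\max_aW_a^+(t)$ or $\min_aW_a^-(t)$ reaches $\sqrt{2c(t,\delta)}$.
It returns a maximizer of $W_a^+$ in the first case and $\emptyset$ in the second.
Let $\overline W_{-1}$ be the inverse of $x\mapsto x-\log x$ on $[1,\infty)$, and let
\[
2c(t,\delta):=\overline W_{-1}\big(2\log(K/\delta)+4\log\log(e^4t)+1/2\big).
\]
This makes any sampling rule $\delta$-correct on $1$-sub-Gaussian instances \citep[Lemma 7]{jourdan2026}.
The threshold is non-decreasing in $t$.
For each $\eta>0$, there is a constant $C_{\eta,K}$ such that
\begin{equation}\label{eq:threshold}
\log(1/\delta)\le c(t,\delta)\le(1+\eta)\log(1/\delta)+C_{\eta,K}\log(et).
\end{equation}

On Gaussian instances, the optimal limit of $\bE_\nu[\tau_\delta]/\log(1/\delta)$ is $2\Ds^{-2}$ when $\good\ne\emptyset$, and $2H_1(\mu)$ otherwise \citep{degenne2019,jourdan2026}.
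Consider an anytime algorithm, together with any family of $\delta$-correct stopping and recommendation rules for its sampling rule.
For $r\ge1$, let
\begin{align*}
\Ferr(r)&:=\sup\left\{r^2\,\bP_\nu(\hat a_t\text{ is wrong})\ \middle|\ \nu\in\cG,\ |\good|=1,\ t\ge r^2\Ds^{-2}\right\},\\
\Ffc(r)&:=\sup\left\{\limsup_{\delta\to0}\frac{\bE_\nu[\tau_\delta]}{2\Ds^{-2}\log(1/\delta)}\ \middle|\ \nu\in\cG,\ \good\neq\emptyset,\ \min_{a\in\good}\Delta_a\ge\Ds/r\right\}.
\end{align*}
The first quantity controls the error uniformly over the gaps of the bad arms.
The second is the loss caused by good arms that are up to $r$ times closer to the threshold than the best one.
Theorem~\ref{thm:upper2}, proved in Appendix~\ref{app:stopping}, shows that CPGAI makes both of them $\mathcal O(g)$.

\begin{theorem}\label{thm:upper2}
There is an absolute constant $C$ such that, for all admissible $g$ and $\nu\in\cS$, CPGAI has the following properties, where $\tau_\delta$ is the GLR stopping time.
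\begin{enumerate}
\item[(a)] If $|\good|=1$, $r\ge1$ and $t\ge r^2\Ds^{-2}$, then $\bP_\nu(\hat a_t\text{ is wrong})\le CK^2g(r)/r^2$.
\item[(b)] If $\good\ne\emptyset$, then $\lim_{\delta\to0}\bE_\nu[\tau_\delta]/\log(1/\delta)\le C\Ds^{-2}\sum_{a\in\good}g(\Ds/\Delta_a)$.
\item[(c)] If $\good=\emptyset$, then $\limsup_{\delta\to0}\bE_\nu[\tau_\delta]/\log(1/\delta)\le2H_1(\mu)$.
\end{enumerate}
\end{theorem}

By (c), CPGAI keeps the asymptotic optimality of APGAI on instances without good arms.

\subsection{Lower Bound with Dependence on the Ratio of Gaps}

Either one of the guarantees (a) and (b) already forces the overhead $f_g$ on far arms.
The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower2}
Let $g$ be admissible.
If an anytime algorithm has $\Ferr(r)=\mathcal O(g(r))$ or $\Ffc(r)=\mathcal O(g(r))$ as $r\to+\infty$, then its overhead (with $\tau=+\infty$) satisfies $\limsup_{r\to+\infty}F(r)/f_g(r)\ge1$.
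\end{theorem}

For example, an anytime rule that is within a constant factor of the optimal asymptotic sample complexity on all instances must have overhead $4\log r$ in the limit superior.

\subsection{Benchmark: The Sharp Constant of APGAI}

When $\good\ne\emptyset$, \citet[Theorem 8]{jourdan2026} bound the asymptotic constant of APGAI by $2H_\theta(\mu)$.
In their Appendix F.3.1, they argue informally that $2\max_{a\in\good}\Delta_a^{-2}$ should also be an upper bound, and that $2\Ds^{-2}$ should not.
Theorem~\ref{thm:apgai} proves both claims, and shows that the sharp constant for Gaussian rewards is an average over the good arms.
It is proved in Appendix~\ref{app:stopping}.

\begin{theorem}\label{thm:apgai}
Let $\nu\in\cS$ with $\good\neq\emptyset$.
Almost surely, APGAI pulls exactly one arm $A$ infinitely often, and $A\in\good$.
With the GLR stopping rule, $\lim_{\delta\to0}\bE_\nu[\tau_\delta]/\log(1/\delta)=2\,\bE_\nu[\Delta_A^{-2}]$.
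Moreover:
\begin{enumerate}
\item[(a)] If $\nu\in\cG$, this limit is at most $2H_\theta(\mu)/|\good|$.
\item[(b)] On the Gaussian instance with means $s\mu$, the law of $A$ tends to the uniform law on $\good$ as $s\downarrow0$. Hence the ratio between the limit and the bound in (a) tends to $1$.
\item[(c)] The overhead of APGAI (with $\tau=+\infty$) is $F(r)=+\infty$ for every $r>0$.
\end{enumerate}
\end{theorem}

Applying (b) with two good arms gives $\Ffc(r)\ge(1+r^2)/2$ for APGAI, against $\mathcal O(K)$ for CPGAI with $g\equiv1$.
Part (c) is caused by a factor $\log\log(1/\Ds)$, which APGAI pays even when all the gaps are equal.

\section{Guarantees without the Variance Proxy}\label{sec:free}

The sampling rule of APGAI is unchanged when the rewards are rescaled, so it does not need the sub-Gaussian constant $\sigma$.
CPGAI does need it, and we show that this cannot be avoided.
For a sampling rule, let $\Ffree(r)$ be the supremum of $\sigma^{-2}(\Ds+\Delta_b)^2\,\bE_\nu[N_b(\infty)]$.
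The supremum is over all $\sigma>0$, all $\sigma$-sub-Gaussian instances with gaps in $(0,\sigma]$ and a unique good arm, and all bad arms $b$ with $\Delta_b=r\Ds$.

\begin{theorem}\label{thm:free}
Any sampling rule with $\Ffree(1)<+\infty$ satisfies
\[
\liminf_{r\to+\infty}\frac{\Ffree(1/r)}{r\sqrt{\log r}}>0.
\]
The rule that pulls each arm once, and then a maximizer of $N_a(t)\hat\mu_a(t)$, satisfies $\max\{\Ffree(r),\Ffree(1/r)\}\le Cr\sqrt{\log(er)}$ for all $r\ge1$, where $C$ is an absolute constant.
\end{theorem}

The proof is in Appendix~\ref{app:free}.
Its lower bound uses two-point distributions, and it does not apply when the rewards are known to be Gaussian.

\section{Perspectives}

We determined how far the lower bound on the samples allocated to bad arms in GAI can be raised.
For anytime rules, one curve gives the price of protecting against near bad arms, against errors at a fixed time, and against weak good arms.

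Our results are theoretical, and we did not tune the absolute constants or evaluate CPGAI empirically.
Three questions remain.
For a fixed $\delta>0$, a factor $1-2\delta$ separates the two sides of Corollary~\ref{cor:minimax}.
The dependence on $K$ in Theorem~\ref{thm:upper2} is probably not optimal.
Finally, Theorem~\ref{thm:upper} uses only the best arm, and smaller bounds should hold when many good arms have comparable gaps.

\appendix

\section{Outline}\label{app:outline}

Appendix~\ref{app:upper} proves Theorem~\ref{thm:upper}.
Appendix~\ref{app:lower} proves the lower bounds of Theorems~\ref{thm:finite}, \ref{thm:frontier} and~\ref{thm:lower2}.
Appendix~\ref{app:stopping} proves Theorems~\ref{thm:upper2} and~\ref{thm:apgai}, and Appendix~\ref{app:free} proves Theorem~\ref{thm:free}.

The letter $C$ denotes an absolute constant that may change from line to line.
We write
\[
p(r):=g(r)/r^2=e^{-\varphi(2\log r)},\qquad S_{a,n}:=\sum_{k\le n}X_{a,k},\qquad Z_{a,n}:=\frac{S_{a,n}}{\sqrt n},\qquad \xi_{a,n}:=\mu_a\sqrt n-Z_{a,n}.
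\]
Each $\xi_{a,n}$ is centered and $1$-sub-Gaussian.
For $\lambda\in\mathbb R$, the process $\exp(\lambda\sqrt n\,\xi_{a,n}-n\lambda^2/2)$ is a supermartingale.
For $x,u>0$, Ville's inequality with $\lambda=x/u$ and with $\lambda=\Delta_a$ gives
\begin{equation}\label{eq:ville}
\bP_\nu\big(\exists n\le u,\ \sqrt n\,\xi_{a,n}>x\big)\le e^{-x^2/(2u)},\qquad
\bP_\nu(\exists n\ge u,\ S_{a,n}\le0)\le e^{-u\Delta_a^2/2}\quad\text{if }a\in\good.
\end{equation}

\section{Analysis of CPGAI: Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\textit{Proof strategy.}
Let $I_{a,n}$ be the index of arm $a$ after $n$ pulls.
Define an increasing bijection $\beta$ of $\mathbb R$ by $\beta(v):=\sqrt{2h(v)}$ for $v\ge0$ and $\beta(v):=-2\sqrt{-v}$ for $v<0$.
Then $I_{a,n}=\log n+\beta^{-1}(-Z_{a,n})$, so
\begin{equation}\label{eq:boundary}
I_{a,n}\le\ell\iff-Z_{a,n}\le\beta(\ell-\log n).
\end{equation}
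Let $L:=\sup_{n\ge1}I_{a^\star,n}$ and $V:=L+2\log\Ds$.
An arm is pulled only when its index is at most that of $a^\star$.
Hence, for all $n\ge1$,
\begin{equation}\label{eq:level}
N_a(\infty)>n\implies I_{a,n}\le L.
\end{equation}
The level $L$ is independent of the rewards of the other arms.
We bound the tail of $V$, then the pulls of a bad arm at a given level, and we integrate.

\begin{lemma}\label{lem:peeling}
For $u>0$ and $y\ge0$, we have $\bP_\nu(\exists n\in(u,eu],\ \xi_{a,n}>y)\le Q(y):=2(1+y^2)e^{-y^2/2}$.
\end{lemma}
\begin{proof}
Assume $y>0$, and cut the range into $J=\lceil y^2\rceil$ intervals of the form $(u',e^{1/J}u']$.
By Eq.~\eqref{eq:ville} with $x=y\sqrt{u'}$, each contributes at most $\exp(-y^2e^{-1/J}/2)\le\exp(-y^2/2+1/2)$.
\end{proof}

For integers $j\ge0$, let
\[
m_j:=\frac{e^{-\psi(j)}}{(1+\psi(j))^{3}}\qquad\text{and}\qquad w_j:=\frac1{(1+j)(1+\log(1+j))^{2}}.
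\]
The sequence $(w_j)$ is summable.
Eq.~\eqref{eq:h} and $h\le5\psi$ give
\begin{equation}\label{eq:mj}
(1+\psi(j))\,m_j\le w_je^{-\varphi(j)},\qquad Q(\beta(j))\le20m_j,\qquad m_j\ge e^{-h(j)}\ge e^{-10j}.
\end{equation}

\begin{lemma}\label{lem:tail}
For all integers $k\ge0$, we have $\bP_\nu(V>k)\le C\sum_{j\ge k}m_j$.
\end{lemma}
\begin{proof}
Since $m_k\ge e^{-10k}$, we may assume $k\ge5$.
By Eq.~\eqref{eq:boundary}, the event $V>k$ means that $\xi_{a^\star,n}>\Ds\sqrt n+\beta(k-\log(n\Ds^2))$ for some $n$.
For $i\in\mathbb Z$, consider the block of integers $n$ with $e^{i-1}<n\Ds^2\le e^i$.
On this block, the right-hand side is at least $y_i:=e^{(i-1)/2}+\beta(k-i)$.
We apply Lemma~\ref{lem:peeling} to each block, with a non-negative lower bound on $y_i$.

\textbf{Case 1: $i\le0$.}
We have $y_i\ge\beta(k-i)$.
By Eq.~\eqref{eq:mj}, these blocks contribute at most $20\sum_{j\ge k}m_j$.

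\textbf{Case 2: $1\le i\le k$.}
We have $y_i\ge(e^{i-1}+2h(k-i))^{1/2}$ and $h(k)-10i\le h(k-i)\le h(k)$.
Hence block $i$ contributes at most $Q(\beta(k))\,(1+e^{i-1})\exp(10i-e^{i-1}/2)$.
The sum over $i$ is at most $Cm_k$.

\textbf{Case 3: $i>k$.}
Since $i\ge6$, we have $y_i\ge e^{(i-1)/2}-2\sqrt i\ge e^{(i-1)/2}/2$.
The terms $Q(e^{(i-1)/2}/2)$ decay doubly exponentially, so their sum over $i>k$ is at most $Ce^{-10k}\le Cm_k$.
\end{proof}

Define a non-decreasing function $\Gamma$ by $\Gamma(u):=2e^u$ for $u<0$ and $\Gamma(u):=(\beta(u)+3)^2$ for $u\ge0$.

\begin{lemma}\label{lem:moments}
For all $v\ge0$, we have $\bE_\nu[\Gamma(V+v)]\le\beta(v)^2+C(1+\beta(v))$ and $\bE_\nu[\Gamma(V-v)]\le Ce^{-\varphi(v)}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:tail}, $V$ is almost surely finite.
Any non-decreasing $\Psi\ge0$ satisfies $\Psi(V)\le\Psi(0)+\sum_{k\ge0}(\Psi(k+1)-\Psi(k))\mathbf 1(V>k)$.
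Therefore,
\begin{equation}\label{eq:abel}
\bE_\nu[\Psi(V)]\le\Psi(0)+C\sum_{j\ge0}m_j\,(\Psi(j+1)-\Psi(0)).
\end{equation}
We also use $\beta(j+1)^2\le20(1+\psi(j))$.

First, take $\Psi(x)=\Gamma(x+v)$, so that $\Psi(0)=(\beta(v)+3)^2$.
On $[0,\infty)$, the function $\beta$ is concave and vanishes at $0$, so it is subadditive.
Thus
\[
\Psi(j+1)-\Psi(0)\le2(\beta(v)+3)\beta(j+1)+\beta(j+1)^2\le C(1+\beta(v))(1+\psi(j)).
\]
Eqs.~\eqref{eq:mj} and~\eqref{eq:abel} give the first bound.

Second, take $\Psi(x)=\Gamma(x-v)$, so that $\Psi(0)\le9e^{-v}\le9e^{-\varphi(v)}$.
If $j+1<v$, then $\varphi(v)\le\varphi(j)+v-j$, hence
\[
m_j\Psi(j+1)\le2w_je^{-\varphi(j)+j+1-v}\le Cw_je^{-\varphi(v)}.
\]
If $j+1\ge v$, then $\varphi(v)\le\varphi(j)+1$, hence $m_j\Psi(j+1)\le Cm_j(1+\psi(j))\le Cw_je^{-\varphi(v)}$.
Summing over $j$ gives the second bound.
\end{proof}

\begin{lemma}\label{lem:badarm}
Let $b\notin\good$ and $\ell\in\mathbb R$.
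Then $\bP_\nu(I_{b,n}\le\ell)\le\min\{1,(e^\ell/n)^2\}$ for all $n\ge1$, and $\Delta_b^2\sum_{n\ge1}\bP_\nu(I_{b,n}\le\ell)\le\Gamma(\ell+2\log\Delta_b)$.
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:boundary},
\[
\bP_\nu(I_{b,n}\le\ell)\le\exp\left(-\tfrac12\big(\Delta_b\sqrt n-\beta(\ell-\log n)\big)_+^2\right).
\]
For $n\ge e^\ell$, we have $-\beta(\ell-\log n)=2\sqrt{\log n-\ell}$, which gives the first claim.
Comparing with an integral, the sum is at most $2e^\ell$.
This gives the second claim when $u:=\ell+2\log\Delta_b$ is negative.

When $u\ge0$, let $z:=\beta(u)+1$.
Each term of the sum is at most $\exp(-(\Delta_b\sqrt n-z)_+^2/2)$.
Indeed, this bound equals $1$ if $n<\Delta_b^{-2}$, and otherwise $\ell-\log n\le u$.
Hence $\Delta_b^2$ times the sum is at most
\[
\int_0^\infty2xe^{-(x-z)_+^2/2}\,\mathrm dx=z^2+\sqrt{2\pi}\,z+2\le(z+2)^2=\Gamma(u).\qedhere
\]
\end{proof}

\textit{Conclusion.}
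Eq.~\eqref{eq:level} and Lemma~\ref{lem:badarm}, applied conditionally on $L$, yield
\[
\bE_\nu[N_b(\infty)]\le1+\Delta_b^{-2}\,\bE_\nu\big[\Gamma\big(V+2\log(\Delta_b/\Ds)\big)\big].
\]
We multiply by $(\Ds+\Delta_b)^2\le4$ and apply Lemma~\ref{lem:moments} with $v=2\log r$.
If $\Delta_b=\Ds/r$, we obtain at most $4+(1+r)^2Cp(r)\le Cg(r)$.
If $\Delta_b=r\Ds$, we obtain at most $4+(1+3/r)(\beta(v)^2+C(1+\beta(v)))$.
Since $\beta(v)^2=2h(2\log r)\le40\log r$, the term $3\beta(v)^2/r$ is bounded.
This proves Theorem~\ref{thm:upper}.\qed

\section{Lower Bounds: Proofs of Theorems~\ref{thm:finite}, \ref{thm:frontier} and~\ref{thm:lower2}}\label{app:lower}

We view a run of the algorithm as a function of the seed and of the array $(X_{a,n})$.
An event \textit{uses $n$ rewards of arm $a$} if it does not depend on $(X_{a,k})_{k>n}$.
Let $\Phi$ be the standard normal distribution function.

\begin{lemma}\label{lem:shift}
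Let $\nu,\nu'\in\cG$.
Let $E$ use $n_a$ rewards of each arm $a$ with $\mu_a\neq\mu'_a$, and let $d\ge0$ satisfy $d^2\ge\sum_{a:\mu_a\ne\mu_a'}n_a(\mu_a-\mu_a')^2$.
Then
\[
\Phi\big(\Phi^{-1}(\bP_\nu(E))-d\big)\le\bP_{\nu'}(E)\le\Phi\big(\Phi^{-1}(\bP_\nu(E))+d\big)\le\bP_\nu(E)+d/2.
\]
\end{lemma}
\begin{proof}
By monotonicity, we may assume that $d^2$ equals the sum.
The log-likelihood ratio of the variables on which $E$ depends is $\mathcal N(-d^2/2,d^2)$ under $\nu$ and $\mathcal N(d^2/2,d^2)$ under $\nu'$.
The first two inequalities follow from the Neyman--Pearson lemma, and the last from $\Phi'\le1/2$.
\end{proof}

\begin{lemma}\label{lem:certify}
Consider a $\delta$-correct algorithm and $\nu\in\cG$ whose unique good arm is arm $1$, with gap $\Delta$.
Suppose that $\sum_{b\ne1}N_b(\tau)<+\infty$ almost surely.
For $\eta>0$ and $n=\lceil\eta^2/\Delta^2\rceil$, we have $\bP_\nu(N_1(\tau)\ge n)\ge1-2\delta-\eta$.
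\end{lemma}
\begin{proof}
Let $E:=\{\tau<+\infty,\ N_1(\tau)<n,\ \hat a_\tau=1\}$.
On $\{N_1(\tau)<n\}$ the algorithm stops almost surely, so $\bP_\nu(N_1(\tau)<n)\le\delta+\bP_\nu(E)$.
If the mean of arm $1$ is changed to $-\Delta$, then $E$ is an error and has probability at most $\delta$.
The event $E$ uses $n-1$ rewards of arm $1$.
Lemma~\ref{lem:shift} with $d=2\eta$ gives $\bP_\nu(E)\le\delta+\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

Let $R:=\max_a\sum_{b\neq a}\bE_{\nu^{(a)}}[N_b(\tau)]/G(\mu^{(a)})$, which we may assume finite.
Let $r:=\varepsilon/\Delta$, $n:=\lceil1/(36\Delta^2)\rceil$ and $D:=\{N_1(\tau)\ge n\}$.
By Lemma~\ref{lem:certify}, $\bP_{\nu^{(1)}}(D)\ge1/3$.
Choose $b\ne1$ with $\bE_{\nu^{(1)}}[N_b(\tau)]\le R/(\Delta+\varepsilon)^2$.
Arm $1$ is bad under $\nu^{(b)}$, and $G(\mu^{(b)})\le(K+2)/(4\varepsilon^2)\le K/(2\varepsilon^2)$.
By Markov's inequality, $\bP_{\nu^{(b)}}(D)\le18RK/r^2$.

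Interrupt the run at $\tau$, or just before the $n$-th reward of arm $1$ is observed if that happens first.
The interrupted history and the seed determine whether $D$ holds.
The instances $\nu^{(1)}$ and $\nu^{(b)}$ differ only on arms $1$ and $b$.
By the chain rule, the Kullback--Leibler divergence of the law of this history under $\nu^{(1)}$ relative to its law under $\nu^{(b)}$ is at most
\[
2\Delta^2(n-1)+2\varepsilon^2\,\bE_{\nu^{(1)}}[N_b(\tau)]\le\tfrac1{18}+2R.
\]
The binary relative entropy satisfies $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$.
By data processing, $R>0$ and
\[
\frac1{18}+2R\ge\frac13\log\frac{r^2}{18RK}-\log2.
\]
With $\log R\le R-1$, this gives $\log(r^2/K)\le7R+5$.\qed

\subsection{A General Lower Bound on the Overhead}

Theorems~\ref{thm:frontier} and~\ref{thm:lower2} follow from one lemma.
For $s\in\{-1,1\}$, $\Delta\in(0,1]$ and $1\le r\le1/\Delta$, consider the instances of $\cG$ with means
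\[
A_r:=(\Delta,\,-r\Delta,\,-1,\dots,-1)\qquad\text{and}\qquad B_r:=(s\Delta,\,r\Delta,\,-1,\dots,-1).
\]
In the applications, $D$ is an event on which the algorithm favors arm $1$, and $Y$ counts the pulls of arm $2$ on which this choice rests.

\begin{lemma}\label{lem:meta}
Let $g$ be admissible, $s\in\{-1,1\}$, $q\in(0,1]$, $M,C_0>0$ and $r_0\ge1$.
Suppose that for every $\Delta\le1/r_0$ there are an event $D$ and a random variable $Y\in\mathbb N\cup\{0,+\infty\}$ with $Y\le N_2(\tau)$ such that:
\begin{enumerate}
\item[(i)] for each integer $y\ge0$, the event $D\cap\{Y=y\}$ uses $y$ rewards of arm $2$ and, if $s=-1$, it uses $\lfloor M/\Delta^2\rfloor$ rewards of arm $1$;
\item[(ii)] $\bP_{A_r}(D)\ge q$ and $\bP_{B_r}(D)\le C_0\,p(r)$ for all $r\in[r_0,1/\Delta]$.
\end{enumerate}
Then $\limsup_{r\to+\infty}F(r)/f_g(r)\ge q$.
\end{lemma}
\begin{proof}
Let $\chi:=f_g/2$, so that $e^{-\chi(r)}=p(r)/\log r$ and $\chi(r)\to+\infty$.
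Suppose, for a contradiction, that $F(r)\le2c_0q\chi(r)$ for all large $r$, with $c_0\in(0,1)$.
Fix $c_0<c_1<c_2<1$ and $\kappa\in(0,1)$ such that $c_1(1+\kappa)^2<c_2$.
Below, we always take $r\le1/\Delta$, and ``large'' refers to a threshold that does not depend on $\Delta$.
Let
\[
E_r:=D\cap\{1<(r\Delta)^2\,Y\le2c_1\chi(r)\}.
\]

\textbf{Step 1: $E_r$ has constant probability under $A_r$.}
By Eq.~\eqref{eq:overhead} and Markov's inequality, $\bP_{A_r}((r\Delta)^2Y>2c_1\chi(r))\le qc_0/c_1$ for large $r$.
Lemma~\ref{lem:shift}, applied to $B_r$ and $A_r$, gives
\[
\bP_{A_r}\big(D\cap\{(r\Delta)^2Y\le1\}\big)\le\Phi\Big(\Phi^{-1}(C_0p(r))+\sqrt{4M+4}\Big)
\]
as soon as $C_0p(r)<1$.
The right-hand side tends to $0$ because $p(r)\to0$.
Hence, for large $r$, $\bP_{A_r}(E_r)\ge q_0:=q(1-c_0/c_1)/2$.

\textbf{Step 2: change of measure.}
Let $r_0\le x\le\kappa r$.
The event $E_r$ uses $\lfloor2c_1\chi(r)/(r\Delta)^2\rfloor$ rewards of arm $2$.
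The means of this arm under $A_r$ and $B_x$ differ by at most $(1+\kappa)r\Delta$.
So Lemma~\ref{lem:shift} applies with $d^2=4M+2c_1(1+\kappa)^2\chi(r)$.
Since $\log\Phi(-z)\sim-z^2/2$ as $z\to+\infty$, for large $r$ we obtain
\begin{equation}\label{eq:window}
\bP_{B_x}(E_r)\ge\Phi\big(\Phi^{-1}(q_0)-d\big)\ge\chi(r)\,e^{-c_2\chi(r)}.
\end{equation}

\textbf{Step 3: sum over scales.}
On $E_{2^j}$, we have $4^j\Delta^2Y>1$ and $1/\chi(2^j)\le2/(4^j\Delta^2Y)$.
Summing a geometric series gives, for large $i$,
\[
\sum_{j\ge i}\frac{\mathbf 1(E_{2^j})}{\chi(2^j)}\le\frac83\,\mathbf 1(D).
\]
Keep the terms with $2^j\le1/\Delta$, and take the expectation under $B_x$ with $x=\kappa2^i$.
Since $g$ is non-decreasing, $p(\kappa2^i)\le\kappa^{-2}p(2^i)$.
By Eq.~\eqref{eq:window} and (ii), the sum of $e^{-c_2\chi(2^j)}$ over these $j$ is at most $C_1p(2^i)$, where $C_1:=3C_0\kappa^{-2}$.
Letting $\Delta\to0$, we get for all large $i$
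\[
T_i:=\sum_{j\ge i}e^{-c_2\chi(2^j)}\le C_1\,p(2^i).
\]

\textbf{Step 4: these inequalities are incompatible.}
They imply
\[
T_i-T_{i+1}=\left(\frac{p(2^i)}{i\log2}\right)^{c_2}\ge\left(\frac{T_i}{C_1i}\right)^{c_2}.
\]
By concavity of $x\mapsto x^{1-c_2}$,
\[
T_i^{1-c_2}-T_{i+1}^{1-c_2}\ge(1-c_2)\,T_i^{-c_2}(T_i-T_{i+1})\ge(1-c_2)(C_1i)^{-c_2}.
\]
The left-hand sides have a finite sum over large $i$.
The right-hand sides do not, since $c_2<1$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:frontier} and~\ref{thm:lower2}}

If $F(r)=+\infty$ for arbitrarily large $r$, there is nothing to prove.
We therefore choose $r_0\ge1$ and $C'$ such that, for all $r\ge r_0$, $F(r)$ is finite and the quantity assumed to be $\mathcal O(g(r))$ is at most $C'g(r)$.
For $r\in[r_0,1/\Delta]$, the bad arms of $A_r$ have gap ratio $r$ or $1/\Delta$.
Almost surely, they are pulled finitely often before $\tau$.

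\textbf{Case 1: $F(1/r)=\mathcal O(g(r))$.}
Let $s=-1$, $0<\eta<1-2\delta$ and $n=\lceil\eta^2/\Delta^2\rceil$.
Let $D:=\{N_1(\tau)\ge n\}$.
On $D$, let $Y$ be the number of pulls of arm $2$ before the $n$-th pull of arm $1$, and let $Y:=0$ elsewhere.
Then (i) holds with $M=\eta^2$.
Lemma~\ref{lem:certify} gives $\bP_{A_r}(D)\ge q:=1-2\delta-\eta$.
Under $B_r$, arm $1$ is bad with gap ratio $1/r$, so
\[
\bP_{B_r}(D)\le\frac{F(1/r)}{n(r\Delta)^2}\le C'\eta^{-2}p(r).
\]
We apply Lemma~\ref{lem:meta} and let $\eta\to0$.
This proves Theorem~\ref{thm:frontier}.

\textbf{Case 2: $\Ferr(r)=\mathcal O(g(r))$.}
Let $s=-1$, let $x\ge r_0$ satisfy $C'p(x)<1$, and let $t=\lceil x^2/\Delta^2\rceil$.
Take $D:=\{\hat a_t=1\}$ and $Y:=N_2(t)$, so that (i) holds with $M=x^2+1$.
Under $A_r$, the complement of $D$ is an error, so $\bP_{A_r}(D)\ge q:=1-C'p(x)$.
Under $B_r$, the event $D$ is an error and $t\ge r^2/(r\Delta)^2$, so $\bP_{B_r}(D)\le C'p(r)$.
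We apply Lemma~\ref{lem:meta} and let $x\to+\infty$.

\textbf{Case 3: $\Ffc(r)=\mathcal O(g(r))$.}
Let $s=1$, $Y:=N_2(\infty)$ and $D:=\{Y<+\infty\}$.
Then (i) holds and $\bP_{A_r}(D)=1$.
To bound $\bP_{B_r}(D)$, fix an integer $k$ and let
\[
t_\delta:=\lfloor\log(1/\delta)/(4\Delta^2)\rfloor,\qquad E:=\{\tau_\delta\le t_\delta,\ N_2(\tau_\delta)\le k,\ \hat a_{\tau_\delta}\neq\emptyset\}.
\]
Changing the signs of the first two means of $B_r$ gives an instance without good arms, on which $E$ has probability at most $\delta$.
By $\delta$-correctness on $B_r$ and Lemma~\ref{lem:shift},
\[
\bP_{B_r}(Y\le k,\ \tau_\delta\le t_\delta)\le\delta+\bP_{B_r}(E)\le\delta+\Phi\Big(\Phi^{-1}(\delta)+\sqrt{\log(1/\delta)+4k}\Big).
\]
This tends to $0$ with $\delta$, because $\Phi^{-1}(\delta)\sim-\sqrt{2\log(1/\delta)}$.
Hence $\liminf_{\delta\to0}\bE_{B_r}[\tau_\delta]/\log(1/\delta)\ge\bP_{B_r}(Y\le k)/(4\Delta^2)$.
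Letting $k\to+\infty$ and using $\Ds=r\Delta$, we get $\Ffc(r)\ge r^2\,\bP_{B_r}(D)/8$.
Thus $\bP_{B_r}(D)\le8C'p(r)$, and Lemma~\ref{lem:meta} applies with $q=1$.

Cases 2 and 3 prove Theorem~\ref{thm:lower2}.\qed

\section{Error and Stopping Time: Proofs of Theorems~\ref{thm:upper2} and~\ref{thm:apgai}}\label{app:stopping}

Lemma~\ref{lem:lock} covers both algorithms.
Its first step formalizes an argument sketched by \citet[Appendix F.3.1]{jourdan2026}.

\begin{lemma}\label{lem:lock}
Let $\nu\in\cS$ with $\good\ne\emptyset$.
Consider a rule that pulls each arm once and then a minimizer of $I_{a,N_a(t)}$, where $I_{a,n}$ is a function of the first $n$ rewards of arm $a$.
Suppose that $I_{a,n}\to-\infty$ almost surely for all $a\in\good$, and that $B:=\sum_{b\notin\good}N_b(\infty)$ has a finite mean.
Then, almost surely, exactly one arm $A$ is pulled infinitely often, it is good, and $\sup_nI_{A,n}\le\sup_nI_{a,n}$ for all $a$.
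With the GLR stopping rule, $\bE_\nu[\tau_\delta]/\log(1/\delta)\to2\,\bE_\nu[\Delta_A^{-2}]$ as $\delta\to0$.
\end{lemma}
\begin{proof}
For two distinct arms, the larger of their current indices never decreases, since an arm is pulled only when its index is minimal.
If two good arms were pulled infinitely often, both indices would tend to $-\infty$.
Hence there is exactly one such arm $A$.
Each $I_{A,n}$ is at some time the minimal index, which gives the inequality on the suprema.

Almost surely, $W_A^+(t)^2\sim\Delta_A^2t$, while $W_A^-$ and the statistics of the other arms stay bounded.
By Eq.~\eqref{eq:threshold}, $\tau_\delta/\log(1/\delta)\to2\Delta_A^{-2}$ almost surely.

Let $\Delta_{\min}:=\min_a\Delta_a$ and $\delta\le1/e$.
By Eq.~\eqref{eq:threshold}, there is $C_\nu\ge K$ such that $2c(t,\delta)\le\Delta_{\min}^2t/(8K)$ for all $t\ge C_\nu\log(1/\delta)$.
Take such a $t$.
If $\tau_\delta>t\ge2B$, then some good arm $a$ has $n\in[t/(2K),t]$ pulls at time $t$, and $Z_{a,n}<\sqrt{2c(t,\delta)}\le\Delta_a\sqrt n/2$.
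Thus
\[
\bP_\nu(\tau_\delta>t)\le\bP_\nu(2B>t)+Kt\,e^{-\Delta_{\min}^2t/(16K)}.
\]
The right-hand side is summable in $t$ and does not depend on $\delta$.
So $\bE_\nu[(\tau_\delta-C_\nu\log(1/\delta))_+]$ is bounded.
Bounded convergence applied to $\min\{\tau_\delta/\log(1/\delta),C_\nu\}$ concludes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper2}}

Since $\Gamma(u)\ge\min\{1,e^u\}$, Lemma~\ref{lem:moments} gives, for $\good\neq\emptyset$ and $r\ge1$,
\begin{equation}\label{eq:key}
\bE_\nu\big[\min\{1,e^V/r^2\}\big]\le Cp(r).
\end{equation}

\textbf{Part (a).}
If $t<2K$, then $r^2<2K$ and the bound is trivial.
Otherwise, let $n:=\lceil t/K\rceil-1$, which satisfies $n\ge t/(2K)\ge1$.
The selected arm has more than $n$ pulls.
An error requires either that a bad arm has more than $n$ pulls, or that $S_{a^\star,k}\le0$ for some $k\ge t/K$.
We have $e^L/n\le2Ke^V/r^2$.
By Eq.~\eqref{eq:level}, Lemma~\ref{lem:badarm} and Eq.~\eqref{eq:key}, the first event has probability at most $2K^2Cp(r)$.
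By Eq.~\eqref{eq:ville}, the second has probability at most $e^{-r^2/(2K)}\le2K/r^2\le2Kp(r)$.

\textbf{Part (b).}
Lemma~\ref{lem:lock} applies, by Theorem~\ref{thm:upper} and the law of large numbers.
Let $a\in\good\setminus\{a^\star\}$, $r:=\Ds/\Delta_a$ and $n:=\lceil\Delta_a^{-2}\rceil$, so that $\Delta_a\sqrt n\le\sqrt2$.
If $x:=\log n-\ell\ge0$, Eq.~\eqref{eq:boundary} gives
\[
\bP_\nu(I_{a,n}\le\ell)=\bP_\nu(Z_{a,n}\ge2\sqrt x)\le\exp\left(-\tfrac12(2\sqrt x-\sqrt2)_+^2\right)\le e^{1-x},
\]
where we used $(y-z)_+^2\ge y^2/2-z^2$ for $y,z\ge0$.
By Eqs.~\eqref{eq:level} and~\eqref{eq:key},
\[
\bP_\nu(A=a)\le e\,\bE_\nu[\min\{1,e^L/n\}]\le Cp(r).
\]
Hence $\bP_\nu(A=a)\Delta_a^{-2}\le C\Ds^{-2}g(\Ds/\Delta_a)$.
This also holds for $a=a^\star$, and we sum over $\good$.

\textbf{Part (c).}
Suppose that $\tau_\delta>t\ge K$, and let $\ell:=\log t+h^{-1}(c(t,\delta))$.
At each time between $K$ and $t$, some arm has $W_a^-<\sqrt{2c(t,\delta)}$, so the minimal index is at most $\ell$.
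Consider the last pull of an arm $b$ with $n:=N_b(t)-1\ge1$.
By Eq.~\eqref{eq:boundary} and the Lipschitz property of $h$,
\[
-Z_{b,n}\le\beta(\ell)\le\sqrt{2c(t,\delta)+20\log t}.
\]
With probability at least $1-K/t^2$, we have $\xi_{b,n}\ge-\sqrt{6\log t}$ for all $b$ and all $n\le t$.
On this event, $\tau_\delta>t$ implies
\[
t\le K+H_1(\mu)\left(\sqrt{2c(t,\delta)+20\log t}+\sqrt{6\log t}\right)^2.
\]
By Eq.~\eqref{eq:threshold}, the largest such $t$ is at most $(2+o(1))H_1(\mu)\log(1/\delta)$.
Larger values of $t$ contribute at most $\sum_tK/t^2$ to $\bE_\nu[\tau_\delta]$.\qed

\subsection{Proof of Theorem~\ref{thm:apgai}}

APGAI is the index rule with $I_{a,n}=-Z_{a,n}=\xi_{a,n}-\mu_a\sqrt n$.
For $a\in\good$, this index tends to $-\infty$ almost surely.
Let $L_a:=\sup_nI_{a,n}$.
For $x\ge0$, we have
\[
\bP_\nu(L_{a^\star}>x)\le\sum_{n\ge1}e^{-(x+\Ds\sqrt n)^2/2}\le2\Ds^{-2}e^{-x^2/2}.
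\]
For a bad arm $b$, the integral in Lemma~\ref{lem:badarm} gives $\sum_n\bP_\nu(I_{b,n}\le\ell)\le(\ell_++2)^2/\Delta_b^2$.
Eq.~\eqref{eq:level} holds with $L=L_{a^\star}$, so $\bE_\nu[N_b(\infty)]$ is finite.
Lemma~\ref{lem:lock} gives the first claims of the theorem.

From now on, the rewards are Gaussian.
For $a\in\good$, the supremum $L_a$ is attained, so it has no atoms.
The variables $(L_a)_{a\in\good}$ are independent, and $A$ is almost surely their unique minimizer.

\textbf{Part (a).}
Let $a,a'\in\good$ with $\Delta_a\ge\Delta_{a'}$.
Exchanging the noise sequences $(\xi_{a,n})_n$ and $(\xi_{a',n})_n$ preserves the law of the rewards.
After the exchange, $L_a$ is at most the former $L_{a'}$, and $L_{a'}$ is at least the former $L_a$.
So the exchange maps $\{A=a'\}$ into $\{A=a\}$, and $\bP_\nu(A=a)\ge\bP_\nu(A=a')$.
The sequences $\bP_\nu(A=a)$ and $\Delta_a^{-2}$ are thus oppositely ordered.
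Chebyshev's sum inequality gives $\bE_\nu[\Delta_A^{-2}]\le H_\theta(\mu)/|\good|$.

\textbf{Part (b).}
Let $M_{a,n}:=\max_{k\le n}\xi_{a,k}$, and let
\[
\alpha_n:=\sqrt{2\log\log n},\qquad\gamma_n:=2\log\log n+\tfrac12\log\log\log n-\tfrac12\log(4\pi).
\]
The theorem of \citet{darling1956} states that $\bP(\alpha_nM_{a,n}-\gamma_n\le x)\to\exp(-e^{-x})$ for all real $x$.
Here $\Delta_a$ denotes the gap under $\mu$, so the instance has gaps $s\Delta_a$.
Let $\lambda:=\log(1/s)$, $n_-:=\lfloor s^{-2}/\lambda\rfloor$ and $n_+:=\lceil s^{-2}\lambda\rceil$.
Write $\alpha:=\alpha_{n_-}$ and $\gamma:=\gamma_{n_-}$.
For $a\in\good$, Eq.~\eqref{eq:ville} shows that, with probability at least $1-e^{-\lambda\Delta_a^2/2}$,
\[
M_{a,n_-}-\Delta_a/\sqrt\lambda\ \le\ L_a\ \le\ \max\{M_{a,n_+},0\}.
\]
As $s\to0$, we have $\log\log n_\pm=\log(2\lambda)+o(1)$.
Hence $\alpha/\sqrt\lambda\to0$, $\alpha/\alpha_{n_+}=1+o(1/\log\lambda)$ and $\gamma_{n_+}-\gamma\to0$.
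Under the map $x\mapsto\alpha x-\gamma$, both bounds on $L_a$ therefore converge in law to the Gumbel distribution, and so does $L_a$.
The limit is continuous and is the same for all good arms.
By independence, each good arm is the minimizer with probability tending to $1/|\good|$.

\textbf{Part (c).}
Take $\mu$ with unique good arm $1$ and $\Delta_2=r\Delta_1$, and keep the notation of part (b).
Arm $1$ is pulled infinitely often, so it is at some time pulled with index $L_1$.
At that time, the index of arm $2$ is at least $L_1$.
Hence $N_2(\infty)>n'$ whenever $\max_{n\le n'}I_{2,n}<L_1$.
We take $n':=\lfloor\alpha^2/(16s^2\Delta_2^2)\rfloor$.

The variable $\max_{n\le n_-}I_{2,n}$ is within $\Delta_2/\sqrt\lambda$ of $M_{2,n_-}$.
As in part (b), it is smaller than $L_1$ with probability tending to $1/2$.
For $n_-<n\le n'$, we have $I_{2,n}\le\xi_{2,n}+\alpha/4$.
This range is covered by $\mathcal O(\log\lambda)$ intervals of the form $(u,eu]$, and $Q(\alpha/2)=\mathcal O(\lambda^{-1/4}\log\lambda)$.
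By Lemma~\ref{lem:peeling}, $I_{2,n}\le3\alpha/4$ on the whole range with probability tending to $1$.
Since $L_1/\alpha\to1$ in probability, we get $\bE[N_2(\infty)]\ge(1/2-o(1))\,n'$.
Finally, $(s\Delta_2)^2n'\to+\infty$, so $F(r)=+\infty$.\qed

\section{Unknown Variance Proxy: Proof of Theorem~\ref{thm:free}}\label{app:free}

\textit{Lower bound.}
Consider the instance on which arm $1$ always returns $1$ and the other arms always return $-1$.
Since $\Ffree(1)<+\infty$, the bad arms are almost surely pulled finitely often.
So there are an integer $n_0$ and a set of seeds, of probability at least $1/2$, on which $N_2(\infty)\le n_0$ and $N_1(\infty)=+\infty$.

For large $r$, let $n:=\lfloor r\sqrt{\log r}/2\rfloor$, so that $n-1\ge r$.
We modify the first two arms.
Arm $2$ returns $-1$ or $2r+1$ with equal probability.
It has mean $r$ and is $(r+1)$-sub-Gaussian.
Arm $1$ returns $1-2n$ with probability $1/n$ and $1$ otherwise, so it has mean $-1$.
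A Bernoulli variable with parameter $x<1/2$ is sub-Gaussian with variance proxy $(1-2x)/(2\log((1-x)/x))$ \citep{kearns1998,berend2013}.
Hence arm $1$ has variance proxy at most $2n^2/\log(n-1)\le r^2/2$.
The new instance is allowed with $\sigma=r+1=\Ds+\Delta_1$, and arm $1$ is bad with gap ratio $1/r$.

Suppose that the seed is in the above set, that the first $n_0$ rewards of arm $2$ equal $-1$, and that the first $n$ rewards of arm $1$ equal $1$.
Then the run coincides with the original one until arm $1$ has been pulled $n$ times.
This has probability at least $2^{-n_0-1}(1-1/n)^n\ge2^{-n_0-3}$.
Thus $\Ffree(1/r)\ge2^{-n_0-3}n$.

\textit{Upper bound.}
The rule is invariant under rescaling, so we may take $\sigma=1$.
Let $J:=-\inf_{n\ge0}S_{a^\star,n}\ge0$.
The process $e^{-2\Ds S_{a^\star,n}}$ is a supermartingale, so $\bP_\nu(J>y)\le e^{-2\Ds y}$ for $y\ge0$, and $\bE_\nu[J]\le1/(2\Ds)$.
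A bad arm $b$ is never pulled again once $S_{b,n}<-J$.

Fix $k\ge1$, and let $T:=k\wedge\inf\{n\ge1\mid S_{b,n}<-J\}$ and $x:=\bE_\nu[T]$.
The variable $J$ is independent of the rewards of $b$, and $S_{b,T-1}\ge-J$.
Wald's identity gives $\Delta_bx\le\bE_\nu[J]+\bE_\nu[-X_{b,T}]$.
For $\lambda>0$, Jensen's inequality and Wald's identity give
\[
\exp\big(\lambda\,\bE_\nu[-X_{b,T}-\Delta_b]\big)\le\bE_\nu\Big[\sum_{n\le T}e^{\lambda(-X_{b,n}-\Delta_b)}\Big]\le xe^{\lambda^2/2}.
\]
Optimizing over $\lambda$, we obtain
\begin{equation}\label{eq:wald}
x\le1+\frac1{2\Ds\Delta_b}+\frac{\sqrt{2\log x}}{\Delta_b}.
\end{equation}
Let $w:=\max\{\Ds,\Delta_b\}\le1$, and write the smaller of the two gaps as $w/r$.
Since $\sqrt{2\log x}/\Delta_b\le x/2+\Delta_b^{-2}/2$, Eq.~\eqref{eq:wald} implies $x\le4r^2/w^2$.
Inserting this bound in the logarithm gives
\[
w^2x\le1+\frac r2+rw\sqrt{2\log(4r^2/w^2)}\le Cr\sqrt{\log(er)},
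\]
because $w^2\log(1/w^2)\le1$.
We let $k\to+\infty$ and use $(\Ds+\Delta_b)^2\le4w^2$.\qed

\begin{thebibliography}{99}

\bibitem[Aronow et~al.(2026)]{aronow2026}
P.~M. Aronow, N.~Kallus, and P.~Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

\bibitem[Berend and Kontorovich(2013)]{berend2013}
D.~Berend and A.~Kontorovich. On the concentration of the missing mass. \emph{Electronic Communications in Probability}, 18, 2013.

\bibitem[Bubeck et~al.(2013)]{bubeck2013}
S.~Bubeck, V.~Perchet, and P.~Rigollet. Bounded regret in stochastic multi-armed bandits. In \emph{COLT}, 2013. arXiv:1302.1611.

\bibitem[Chen and Li(2015)]{chen2015}
L.~Chen and J.~Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.

\bibitem[Darling and Erd\H{o}s(1956)]{darling1956}
D.~A. Darling and P.~Erd\H{o}s. A limit theorem for the maximum of normalized sums of independent random variables. \emph{Duke Mathematical Journal}, 23, 1956.

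\bibitem[Degenne and Koolen(2019)]{degenne2019}
R.~Degenne and W.~M. Koolen. Pure exploration with multiple correct answers. In \emph{NeurIPS}, 2019.

\bibitem[Fan and Glynn(2024)]{fan2024}
L.~Fan and P.~W. Glynn. The fragility of optimized bandit algorithms. \emph{Operations Research}, 2024.

\bibitem[Farrell(1964)]{farrell1964}
R.~H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. \emph{Annals of Mathematical Statistics}, 35, 1964.

\bibitem[Feng et~al.(2024)]{feng2024}
Q.~Feng, T.~Ma, and R.~Zhu. Satisficing regret minimization in bandits: Constant rate and light-tailed distribution. arXiv:2406.06802, 2024.

\bibitem[Hadiji and Stoltz(2023)]{hadiji2023}
H.~Hadiji and G.~Stoltz. Adaptation to the range in $K$-armed bandits. \emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem[Honda and Takemura(2015)]{honda2015}
J.~Honda and A.~Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. \emph{Journal of Machine Learning Research}, 16, 2015.

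\bibitem[Jourdan et~al.(2026)]{jourdan2026}
M.~Jourdan, A.~Delahaye-Duriez, and C.~R\'eda. An anytime algorithm for good arm identification. \emph{Journal of Machine Learning Research}, 27, 2026. arXiv:2310.10359.

\bibitem[Kano et~al.(2019)]{kano2019}
H.~Kano, J.~Honda, K.~Sakamaki, K.~Matsuura, A.~Nakamura, and M.~Sugiyama. Good arm identification via bandit feedback. \emph{Machine Learning}, 108, 2019.

\bibitem[Katz-Samuels and Jamieson(2020)]{katz2020}
J.~Katz-Samuels and K.~Jamieson. The true sample complexity of identifying good arms. In \emph{AISTATS}, 2020.

\bibitem[Kaufmann et~al.(2018)]{kaufmann2018}
E.~Kaufmann, W.~M. Koolen, and A.~Garivier. Sequential test for the lowest mean: From Thompson to Murphy sampling. In \emph{NeurIPS}, 2018.

\bibitem[Kearns and Saul(1998)]{kearns1998}
M.~Kearns and L.~Saul. Large deviation methods for approximate probabilistic inference. In \emph{UAI}, 1998.

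\bibitem[Lai and Robbins(1984)]{lai1984}
T.~L. Lai and H.~Robbins. Asymptotically optimal allocation of treatments in sequential experiments. In \emph{Design of Experiments: Ranking and Selection}, pages 127--142, 1984.

\bibitem[Li and Cheung(2025)]{li2025}
Zitian Li and W.~C. Cheung. Near optimal non-asymptotic sample complexity of 1-identification. In \emph{ICML}, 2025. arXiv:2506.06978.

\bibitem[Li and Cheung(2026)]{li2026}
Zitian Li and W.~C. Cheung. Closing the gap on the sample complexity of 1-identification. arXiv:2601.15620, 2026.

\bibitem[Li et~al.(2023)]{lifan2023}
Zaile Li, W.~Fan, and L.~J. Hong. The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. arXiv:2303.02951, 2023.

\bibitem[Michel et~al.(2023)]{michel2023}
T.~Michel, H.~Hajiabolhassan, and R.~Ortner. Regret bounds for satisficing in multi-armed bandit problems. \emph{Transactions on Machine Learning Research}, 2023.

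\bibitem[Simchowitz et~al.(2017)]{simchowitz2017}
M.~Simchowitz, K.~Jamieson, and B.~Recht. The simulator: Understanding adaptive sampling in the moderate-confidence regime. In \emph{COLT}, 2017.

\bibitem[Tamatsukuri and Takahashi(2019)]{tamatsukuri2019}
A.~Tamatsukuri and T.~Takahashi. Guaranteed satisficing and finite regret: Analysis of a cognitive satisficing value function. \emph{Biosystems}, 180, 2019.

\bibitem[Tao et~al.(2019)]{tao2019}
C.~Tao, S.~Blanco, J.~Peng, and Y.~Zhou. Thresholding bandit with optimal aggregate regret. In \emph{NeurIPS}, 2019.

\bibitem[Yao et~al.(2026)]{yao2026}
J.~Yao, J.~Zhao, and X.~Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

\bibitem[Zhou et~al.(2026)]{zhou2026}
K.~Zhou, M.~L. Li, and K.~Wang. The greedy advantage in finite-horizon bandits. arXiv:2607.29375, 2026.

\end{thebibliography}

\end{document}
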